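# STH-SGD: The Sharp Trade-off Between Communication Rounds and Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

STL-SGD (Shen et al. 2021) minimizes a smooth, $\mu$-strongly convex objective to error $54\sigma^2/(\mu NT)$, using $N$ clients with $T$ stochastic gradients each. It takes $O(N\log T)$ communication rounds on IID data and $O(\sqrt{NT})$ rounds on Non-IID data. We introduce *ST*agewise *H*armonic *SGD* (STH-SGD), which lowers the constant from $54$ to $(1+\varepsilon)\pi^2/8$. For condition number $\kappa$, it takes $O(\sqrt\kappa(\varepsilon^{-1/2}+\log N))$ rounds on IID data and $O(\sqrt\kappa(\varepsilon^{-1/2}+\log NT))$ rounds on Non-IID data. No algorithm has a constant below $\pi^2/8$ for all $\kappa$.

The exact constant lets us determine the optimal speedup from $R$ rounds on IID data. It is $1+\Theta((R^2/\kappa)^{1/3})$ for $\kappa^{2/7}\le R\lesssim\sqrt\kappa$, for every $N\ge2$. It is $N(1-\Theta(\kappa/R^2))$ for $\sqrt\kappa\log N\lesssim R\lesssim\kappa^{4/7}$. The lower bounds hold for all randomized algorithms, with adaptive communication periods and unlimited message size.

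## 1 Introduction

Suppose that $N$ clients jointly solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),$$
and that client $i$ can compute $T$ stochastic gradients of $f_i$, each with variance at most $\sigma^2$. In the IID case every $f_i$ equals $f$. In the Non-IID case they may differ. We take $f$ to be $L$-smooth and $\mu$-strongly convex, and write $\kappa=L/\mu$.

The main theorem of Shen et al. (2021, Theorem 2) shows that Local SGD with a stagewise communication period has error $O(1/(NT))$. Its proof gives the bound $54\sigma^2/(\mu NT)$. Later work reduced the number of rounds substantially (Table 1).

In this literature, "linear speedup" means an error within a constant or logarithmic factor of $\sigma^2/(\mu NT)$. The known lower bounds have similar slack. Such results cannot tell whether ten clients are ten times better than one, or no better at all. To decide this one needs the optimal leading constant and its dependence on the number $R$ of rounds.

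**Main Contributions.**

- **The optimal constant with few rounds.** STH-SGD has error $(1+\varepsilon)\frac{\pi^2\sigma^2}{8\mu NT}$ on both IID and Non-IID data, with the round counts given in the abstract (Theorem 2). It needs no bound on the heterogeneity.
- **A gain from very few rounds.** For $2\le R\le\sqrt\kappa$, two IID clients that average at random times improve on $\frac{\pi^2\sigma^2}{8\mu T}$ by a fraction $\Omega((R^2/\kappa)^{1/3})$ (Theorem 3).
- **Matching lower bounds.** The constant $\pi^2/8$ and both exponents are optimal, up to a relative error $O(\kappa^{-1/7})$ (Theorem 4). Thus, for large $\kappa$, speedup $(1-\varepsilon)N$ requires $\Omega(\sqrt{\kappa/\varepsilon})$ rounds even for two IID clients. With $o(\sqrt\kappa)$ rounds, the speedup is $1+o(1)$.

**Table 1.** Guarantees for strongly convex objectives. The round counts treat $\kappa$ as fixed.

| Algorithm | Error, in units of $\frac{\sigma^2}{\mu NT}$ | Rounds | Data |
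|---|---|---|---|
| STL-SGD (Shen et al. 2021) | $54$ | $O(N\log T)$ | IID |
| Local SGD (Spiridonoff et al. 2021) | $O(\kappa)$ | $O(N)$ | IID |
| FedAc (Yuan and Ma 2020) | $\tilde O(1)$ | $\tilde O(N^{1/3})$ | IID |
| **STH-SGD** | $(1+\varepsilon)\pi^2/8$ | $O(\varepsilon^{-1/2}+\log N)$ | IID |
| STL-SGD (Shen et al. 2021) | $54$ | $O(\sqrt{NT})$ | Non-IID |
| Accelerated minibatch SGD (Woodworth et al. 2020) | $O(1)$ | $O(\log NT)$ | Non-IID |
| **STH-SGD** | $(1+\varepsilon)\pi^2/8$ | $O(\varepsilon^{-1/2}+\log NT)$ | Non-IID |

## 2 Related Works

**Local SGD.** Stich (2019) proved linear speedup for Local SGD on strongly convex objectives. Spiridonoff et al. (2021) made the IID round count independent of $T$. Yuan and Ma (2020) accelerated the local steps and averaged both iterate sequences, as we do. Random communication times are used, for a different purpose, in ProxSkip (Mishchenko et al. 2022).

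**Stagewise and Large Batch Training.** Our update belongs to the family of accelerated stochastic methods of Ghadimi and Lan (2012, 2013). Woodworth et al. (2020) analyze the minibatch versions of those methods on Non-IID data. Growing batches appear in Yu and Jin (2019). Starting from a locally computed solution is standard in distributed estimation (Jordan et al. 2019).

**Sharp Constants.** For $G$-Lipschitz strongly convex problems, Lacoste-Julien et al. (2012) obtain error $2G^2/(\mu(T+1))$. The constant $\pi^2/8$ appears in Zhu et al. (2026). They show that a sine-weighted average of projected subgradient iterates has error $(\pi^2/8+o(1))G^2/(\mu T)$, and that this is sharp for averages of those iterates. Averaging over clients reduces the variance but not $G$, so that bound gives no speedup.

Exactly optimal methods for deterministic smooth problems are given by Taylor and Drori (2023), Kim et al. (2026) and Drori (2026). Subtracting a quadratic from $f$ in the potential, as we do, is a device from that line of work.

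**Lower Bounds.** The closest result is that of Woodworth et al. (2021). They find the IID minimax error for convex objectives up to a factor $O(\log^2N)$, and derive a strongly convex corollary. Our construction uses several known tools:

- a maximum of linear functions (Nemirovski and Yudin 1983), smoothed as in Nesterov (2005);
- a radial term against large queries (Diakonikolas and Guzmán 2019);
- an oracle that rarely reveals a new random direction (Arjevani et al. 2023; Woodworth et al. 2021).

We add a sliding window of discoverable directions and a count of the discoveries that clients duplicate. Both are precise enough to preserve the leading constant.

## 3 Preliminaries

### 3.1 Notations and Definitions

The norm is Euclidean, $x^*$ minimizes $f$, and $f^*=f(x^*)$. The starting point satisfies $f(x_0)-f^*\le\Delta$. The letters $c,C$ denote positive universal constants that may change from line to line.

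**Definition 1 ($R$-round algorithm).** In round $\ell=1,\dots,R$, each client makes $k_\ell\ge0$ sequential oracle queries, and then the clients exchange everything they have seen. The lengths satisfy $\sum_\ell k_\ell=T$. The length $k_\ell$ may depend on a shared random seed and on earlier rounds. A query may also depend on the client's own earlier answers in the current round. The output $\hat x$ is computed after round $R$.

An algorithm that uses fewer rounds or queries can be padded to this form.

### 3.2 Assumptions

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** A query of client $i$ at $x$ returns $g_i(x,\xi)$ for a fresh independent sample $\xi$, where $\mathbb E g_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$, with $\sigma>0$.

Both follow from the hypotheses of Theorem 2 of Shen et al. (2021).

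### 3.3 The Harmonic Update

The state consists of two points $x,w$ and an angle $\theta\in(0,\pi/2]$. Algorithm 1 advances the angle to $\theta'\in(\theta,\pi/2]$.

> **Algorithm 1: Update$(x,w,\theta,\theta',e,k)$**
>
> 1. Set $A=1-\cos\theta$, $A'=1-\cos\theta'$, $a=A'-A$, $\tau=a/A'$, and
> $$\alpha=\frac{1+e}{2(1-\cos\theta\cos\theta')},\qquad \beta=\frac{1+a\alpha\cos\theta'}{\sin^2\theta'}.$$
> 2. Set $y=(1-\tau)x+\tau w$.
> 3. In a *local* update, $g$ is the mean of $k$ stochastic gradients at $y$ from one client. In a *joint* update, $g$ is the mean of $k$ from every client, at the cost of one round.
> 4. Set $r=a\,\big(y-g/\mu-Ax-(1-A)w\big)$.
> 5. Return $x'=y+\tau\alpha r$ and $w'=w+\beta r$.

Let $h(x)=f(x)-f^*-\frac\mu2\|x-x^*\|^2$, and define
$$\Phi_\theta(x,w)=A\,h(x)+\frac\mu2\Big(A^2\|x-x^*\|^2+\sin^2\theta\,\|w-x^*\|^2\Big).$$
The quadratic part is the energy of a harmonic oscillator with position $A(x-x^*)$ and velocity $\sin\theta\,(w-x^*)$. The function $\Phi_\theta$ is convex, and after a quarter period it bounds the error:
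$$\Phi_{\pi/2}(x,w)=f(x)-f^*+\tfrac\mu2\|w-x^*\|^2.\tag{1}$$

**Theorem 1.** *Suppose Assumption 1 holds. Fix $x,w$, and let $g=\nabla f(y)+\zeta$ with $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2=v$. Put $\delta=\theta'-\theta$ and $b=\mathbb E[r]/a$.*

*(i) If $2\kappa\tau^2\le e\le1$, then*
$$\mathbb E\Phi_{\theta'}(x',w')\le\Phi_\theta(x,w)+(1+e)\frac{\delta^2v}{2\mu}.$$

*(ii) If $e=1$ and $\kappa\tau^2\le1/4$, then*
$$\mathbb E\Phi_{\theta'}(x',w')\le\Phi_\theta(x,w)+(1+\tau+2\kappa\tau^2)\frac{\delta^2v}{2\mu}-\frac{\mu a^2}4\|b\|^2.$$

All proofs are in the appendix.

## 4 SGD with a Stagewise Harmonic Schedule

As in STL-SGD, the stage lengths double. Here the angle doubles too, and it ends at $\pi/2$.

### 4.1 STH-SGD with Many Rounds

> **Algorithm 2: STH-SGD$(x_0,\bar T,S,S_0,\varepsilon)$**
>
> Every client starts from $x=w=x_0$. For $s=1,\dots,S$:
>
> 1. Set $\varepsilon_s=\min\{1,2^{(S-s)/2}\varepsilon\}$, $M_s=\lceil\sqrt{8\kappa/\varepsilon_s}\rceil$ and $k_s=\lceil2^{s-1-S}\bar T/M_s\rceil$.
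> 2. Move the angle from $2^{s-1-S}\pi/2$ to $2^{s-S}\pi/2$ in $M_s$ equal steps of Algorithm 1, with $e=\varepsilon_s$ and $k=k_s$. The updates are local if $s\le S_0$ and joint otherwise.
> 3. If $s=S_0$, average $(x,w)$ over the clients.
>
> Return $x$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $0<\varepsilon\le1/4$, and set*
$$\bar T=(1-\varepsilon)T,\qquad S=\Big\lceil\log_4\Big(4+\frac{2\mu NT\Delta}{\varepsilon\sigma^2}\Big)\Big\rceil.$$
*Take $S_0=0$ in the Non-IID case and $S_0=\max\{0,S-\lceil\log_2(2N/\varepsilon)\rceil\}$ in the IID case. If $\varepsilon T\ge4\sqrt\kappa S+18\sqrt{\kappa/\varepsilon}$, then Algorithm 2 uses at most $T$ gradients per client, and*
$$\mathbb Ef(\hat x)-f^*\le(1+7\varepsilon)\frac{\pi^2\sigma^2}{8\mu NT}.$$
*The number of rounds is at most $1+4\sqrt\kappa\,(S-S_0)+18\sqrt{\kappa/\varepsilon}$.*

**Remark 1.** Since $\log(1/\varepsilon)=O(\varepsilon^{-1/2})$, the theorem gives the following.

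- **Rounds in the Non-IID case:** $O\big(\sqrt\kappa\,(\varepsilon^{-1/2}+\log(2+\mu NT\Delta/\sigma^2))\big)$.
- **Rounds in the IID case:** $O\big(\sqrt\kappa\,(\varepsilon^{-1/2}+\log N)\big)$, independently of $T$ and $\Delta$.
- **Message size:** each client sends at most two vectors per round.

### 4.2 STH-SGD with Few Rounds

When $R\le\sqrt\kappa$, the clients cannot afford even one joint stage. We then use local updates throughout. Averaging lowers $\Phi$ when the clients disagree. If their noise does not make them disagree, the drift $b$ must be large, and Theorem 1(ii) lowers $\Phi$ instead. Random averaging times let us combine these two gains.

> **Algorithm 3: STH-SGD with random averaging (IID case)**
>
> 1. Set $K=\lceil10^8(\kappa/R^2)^{2/3}\rceil$, $\nu=1/(400\sqrt K)$ and $\varepsilon=\nu/32$. Take $\bar T,S$ from Theorem 2 with $N=1$.
> 2. Two clients each run stages $1,\dots,S-1$ of Algorithm 2 locally, without averaging.
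> 3. Each moves the angle from $\pi/4$ to $\pi/2$ in $M=(R-1)K$ equal local updates, with $e=1$ and $k=\lceil\bar T/(2M)\rceil$.
> 4. These updates form $R-1$ periods of length $K$. In each period, one update is chosen uniformly and independently, and the clients average $(x,w)$ right after it.
> 5. Return the average of the two final points $x$.

We have not optimized the numerical constants.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold in the IID case. Let $N\ge2$, $2\le R\le\sqrt\kappa$ and $T\ge C\kappa\log(2+\mu T\Delta/\sigma^2)$. Then Algorithm 3 uses $R$ rounds and at most $T$ gradients per client, and*
$$\mathbb Ef(\hat x)-f^*\le\Big(1-c\Big(\frac{R^2}\kappa\Big)^{1/3}\Big)\frac{\pi^2\sigma^2}{8\mu T}.$$

### 4.3 Lower Bounds

**Theorem 4.** *Let $T\ge16\kappa^{3/2}\ln(\mathrm eN)$, and fix any $R$-round algorithm. For each bound below there is an IID instance, in sufficiently large dimension, that satisfies Assumptions 1 and 2 and $f(x_0)-f^*\le\sigma^2/\mu$, and on which the bound holds.*

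*(a) If $N\ge2$, then*
$$\mathbb Ef(\hat x)-f^*\ge\Big(1+c\min\Big\{1,\frac\kappa{R^2}\Big\}-C\kappa^{-1/7}\Big)\frac{\pi^2\sigma^2}{8\mu NT}.$$

*(b) If $N\ge1$, then*
$$\mathbb Ef(\hat x)-f^*\ge\Big(1-C\Big(\frac{R^2}\kappa\Big)^{1/3}-C\kappa^{-1/7}\Big)\frac{\pi^2\sigma^2}{8\mu T}.$$

Fix $\Delta\ge\sigma^2/\mu$. Let $\mathcal E$ be the minimax error of $R$-round algorithms over IID instances of all dimensions. For one client, Theorems 2 and 4(b) give $\mathcal E=(1+O(\kappa^{-1/7}))\pi^2\sigma^2/(8\mu T)$ when $T$ is large. We therefore define the *optimal speedup* as
$$\mathcal S=\frac{\pi^2\sigma^2}{8\mu T\,\mathcal E}.$$

**Corollary 1.** *Let $N\ge2$, and let $T$ be sufficiently large in terms of the other parameters.*

1. *If $\kappa^{2/7}\le R\le c\sqrt\kappa$, then $\mathcal S=1+\Theta\big((R^2/\kappa)^{1/3}\big)$.*
2. *If $C\sqrt\kappa\ln N\le R\le c\kappa^{4/7}$, then $\mathcal S=N\big(1-\Theta(\kappa/R^2)\big)$.*
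3. *For fixed $N$ and $\kappa\to\infty$, we have $\mathcal S\to1$ if and only if $R/\sqrt\kappa\to0$, and $\mathcal S\to N$ if and only if $R/\sqrt\kappa\to\infty$.*

*The constants in $\Theta$ are universal.*

**Remark 2.** These results have the following scope.

- **The price of the last $\varepsilon$.** If $C\kappa^{-1/7}\le\varepsilon\le c/\ln^2N$, speedup $(1-\varepsilon)N$ takes $\Theta(\sqrt{\kappa/\varepsilon})$ rounds.
- **Uniform versus pointwise bounds.** The hard instance depends on $T$. There is thus no conflict with the constant $1/2$ that averaged SGD attains asymptotically on a fixed regular objective (Polyak and Juditsky 1992).
- **The oracle.** Theorem 4 uses the general oracle of Assumption 2, as Woodworth et al. (2021) do. It does not cover the more restrictive model in which every sample loss is smooth and convex.

## 5 Conclusion

STH-SGD strengthens the main guarantee of STL-SGD in both error and communication, and its leading constant is the best one valid for all condition numbers. For a fixed number of IID clients, the speedup rises from $1$ to $N$ on the scale $R\asymp\sqrt\kappa$, and we have found the exponent at each end.

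We have not determined the optimal constant for each fixed $\kappa$, or the exact speedup curve between the two ends. We make no optimality claim for the logarithmic terms in Theorem 2. The algorithms need $\mu$, $L$, the horizon $T$ and a bound on $\Delta/\sigma^2$.

# Appendix

## A Proof of the Result in Section Preliminaries

### Proof of Theorem 1

The update commutes with translations, so assume $x^*=0$. Then $h$ is convex and $(L-\mu)$-smooth, and $h(0)=0$.

Write $B=\sin^2\theta$, $B'=\sin^2\theta'$ and $D=1-\cos\theta\cos\theta'$. From $a=\cos\theta-\cos\theta'$ we get
$$B'-B+a^2=2a\cos\theta,\qquad B'-a\cos\theta'=D,\qquad A'\le D\le B'=A'(1+\cos\theta').\tag{2}$$
With $\bar\theta=(\theta+\theta')/2$ we have $a=2\sin\bar\theta\sin(\delta/2)$ and $D=\sin^2\bar\theta+\sin^2(\delta/2)$. Hence
$$a^2/D\le\delta^2.\tag{3}$$

Let $\tilde w=w+\alpha r$, so that $A'x'=Ax+a\tilde w$. Smoothness and then convexity of $h$ give
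$$\begin{aligned}
A'h(x')-\frac{(L-\mu)a^2\alpha^2}{2A'}\|r\|^2
&\le A\big[h(y)+\langle\nabla h(y),x-y\rangle\big]+a\big[h(y)-\langle\nabla h(y),y\rangle\big]+a\langle\nabla h(y),\tilde w\rangle\\
&\le Ah(x)+a\langle\nabla h(y),\tilde w\rangle.
\end{aligned}$$
By the definition of $r$,
$$a\nabla h(y)=-\mu(r+aAx+a\cos\theta\,w)-a\zeta.$$
Substitute this, and expand $\|A'x'\|^2=\|Ax+a\tilde w\|^2$. The terms in $\langle x,\tilde w\rangle$ cancel, and we obtain
$$\Phi_{\theta'}(x',w')-\Phi_\theta(x,w)\le-a\langle\zeta,\tilde w\rangle+\tfrac\mu2Q,$$
where
$$Q=B'\|w+\beta r\|^2-B\|w\|^2+a^2\|\tilde w\|^2-2\langle r+a\cos\theta\,w,\tilde w\rangle+\frac{(\kappa-1)a^2\alpha^2}{A'}\|r\|^2.$$

We expand $Q$ in $w$ and $r$.

- The coefficient of $\|w\|^2$ is $B'-B+a^2-2a\cos\theta=0$.
- The coefficient of $2\langle w,r\rangle$ is $B'\beta-1-a\alpha\cos\theta'=0$.
- By (2), the coefficient of $\|r\|^2$, multiplied by $B'$, equals
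$$1-2\alpha D+a^2\alpha^2\big[1+(\kappa-1)(1+\cos\theta')\big].$$

Since $e\le1$, we have $\alpha\le1/D\le1/A'$, so $a\alpha\le\tau$. The last expression is therefore at most $-e+2\kappa\tau^2$.

Finally, $r=a(b-\zeta/\mu)$. Taking expectations gives
$$\mathbb E\Phi_{\theta'}-\Phi_\theta\le\frac{(1+e)a^2v}{2\mu D}-\frac{(e-2\kappa\tau^2)a^2}{2B'}\Big(\mu\|b\|^2+\frac v\mu\Big).$$
For (i), drop the last term and use (3). For (ii), the coefficient of $a^2v/(2\mu D)$ is
$$2-\frac D{B'}+2\kappa\tau^2\frac D{B'}\le1+\tau+2\kappa\tau^2,$$
because $1-D/B'=a\cos\theta'/B'\le\tau$. Also $(1-2\kappa\tau^2)/(2B')\ge1/4$. Now (3) completes the proof. ∎

## B Proofs of the Upper Bounds

### B.1 A Basic Lemma

Put $\lambda_s=2^{s-1-S}$. Let $N_s=1$ for a local stage, which occurs only in the IID case, and let $N_s=N$ for a joint stage.

**Lemma 1.** *The schedule of Algorithm 2 has the following properties.*

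1. *The initial potential is at most $\frac{\pi^2}4\,4^{-S}\Delta$.*
2. *Stage $s$ increases the expected potential of each client by at most $(1+\varepsilon_s)\lambda_s\frac{\pi^2\sigma^2}{8\mu N_s\bar T}$.*
3. *We have $\sum_s\lambda_s\varepsilon_s\le2\varepsilon$.*
4. *The last $j$ stages contain at most $4\sqrt\kappa\,j+18\sqrt{\kappa/\varepsilon}$ updates.*

*Proof.* (1) Since $A^2+\sin^2\theta=2A$,
$$\Phi_\theta(x_0,x_0)=A\big(f(x_0)-f^*+\tfrac\mu2\|x_0-x^*\|^2\big)\le2A\Delta\le\theta^2\Delta.$$
The initial angle is $2^{-S}\pi/2$.

(2) In stage $s$ we have $\delta=\pi\lambda_s/(2M_s)\le\theta/M_s$. Because $A=2\sin^2(\theta/2)$ and $\sin t/t$ decreases on $(0,\pi/2]$,
$$\tau=1-A/A'\le1-(\theta/\theta')^2\le2/M_s.$$
Thus $2\kappa\tau^2\le\varepsilon_s$. Given the past, $g$ is unbiased for $\nabla f(y)$, with variance
$$v\le\frac{\sigma^2}{N_sk_s}\le\frac{\sigma^2M_s}{N_s\lambda_s\bar T}.$$
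Sum Theorem 1(i) over the $M_s$ updates.

(3) The sum is at most $\frac\varepsilon2\sum_{j\ge0}2^{-j/2}\le2\varepsilon$.

(4) Sum the bound $M_s\le1+\sqrt{8\kappa}+2^{-(S-s)/4}\sqrt{8\kappa/\varepsilon}$. ∎

### B.2 Proof of Theorem 2

By Lemma 1(4), each client uses at most $\bar T+\sum_sM_s\le T$ gradients. The same part bounds the number of joint updates, and the averaging adds at most one round.

Averaging does not increase the mean potential, since $\Phi_\theta$ is convex. If $S_0>0$, the local stages satisfy
$$N\sum_{s\le S_0}(1+\varepsilon_s)\lambda_s\le2N\,2^{S_0-S}\le\varepsilon.$$
By the choice of $S$, the initial potential is at most $\varepsilon\pi^2\sigma^2/(8\mu NT)$. Lemma 1 and (1) now give
$$\mathbb Ef(\hat x)-f^*\le\Big(\frac{1+3\varepsilon}{1-\varepsilon}+\varepsilon\Big)\frac{\pi^2\sigma^2}{8\mu NT}\le(1+7\varepsilon)\frac{\pi^2\sigma^2}{8\mu NT}.\qquad∎$$

### B.3 Proof of Theorem 3

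**Parameter bounds.** In the last stage, $\theta\ge\pi/4$ and $\delta=\pi/(4M)\le2/(RK)$. Hence
$$\delta/\sqrt2\le a\le\delta,\qquad\tau\le4\delta\le\tfrac12,\qquad1\le\beta\le2(1+\tau)\le3.$$
The choice of $K$ gives
$$\tau+2\kappa\tau^2\le\frac4K+\frac{128\kappa}{R^2K^2}\le\frac\nu2.$$
In particular, Theorem 1(ii) applies.

**A modified potential.** Let $\bar\Phi$ be the mean potential of the two clients, and let $z=w^1-w^2$. Averaging lowers $\bar\Phi$ by at least $\frac\mu8\sin^2\theta\,\|z\|^2\ge\frac\mu{16}\|z\|^2$.

Call the state *pending* from the start of a period until that period's averaging. Define
$$\Psi=\bar\Phi-\mu\nu\|z\|^2\,\mathbf 1\{\text{pending}\}.$$
Starting a new period cannot increase $\Psi$. At the end of every period, $\Psi=\bar\Phi$.

**One update.** Consider an update from a pending state, and condition on the past. Primes denote values after the update and before any averaging. Averaging follows with probability at least $1/K$, independently of the gradient noise. Since $\nu\le1/32$, the new value of $\Psi$ has expectation at most
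$$\mathbb E\bar\Phi'-\mu\Big(\nu+\frac1{32K}\Big)\mathbb E\|z'\|^2.\tag{4}$$

Let $\bar v=(v^1+v^2)/2$, $\bar b^2=(\|b^1\|^2+\|b^2\|^2)/2$ and $z_b=\beta a(b^1-b^2)$. The two noises are independent, so
$$\mathbb E\|z'\|^2=\|z+z_b\|^2+\frac{2\beta^2a^2\bar v}{\mu^2}\ge\|z+z_b\|^2+\frac{\delta^2\bar v}{\mu^2}.$$
Young's inequality gives
$$\Big(\nu+\frac1{32K}\Big)\|z+z_b\|^2\ge\nu\|z\|^2-(\nu+32K\nu^2)\|z_b\|^2.$$
Moreover,
$$(\nu+32K\nu^2)\|z_b\|^2\le0.0027\cdot36\,\delta^2\bar b^2\le a^2\bar b^2/4.$$

Insert these bounds and Theorem 1(ii) into (4). The negative drift term of Theorem 1(ii) absorbs the term in $z_b$. Since $\bar v\le\sigma^2/k$, the expected increase of $\Psi$ is at most
$$\Big(1+\frac\nu2-2\nu\Big)\frac{\delta^2\sigma^2}{2\mu k}.$$
From a state that is not pending, Theorem 1(ii) gives the same bound without the term $-2\nu$.

**Summation.** In expectation, at least half of the updates start from a pending state. So the last stage increases $\mathbb E\bar\Phi$ by at most
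$$\Big(1-\frac\nu2\Big)\frac{M\delta^2\sigma^2}{2\mu k}\le\Big(\frac12-8\varepsilon\Big)\frac{\pi^2\sigma^2}{8\mu\bar T}.$$
By Lemma 1, the earlier stages add at most $(\frac12+2\varepsilon)\pi^2\sigma^2/(8\mu\bar T)$. Including the initial potential, convexity and (1) yield
$$\mathbb Ef(\hat x)-f^*\le\Big(\frac{1-6\varepsilon}{1-\varepsilon}+\varepsilon\Big)\frac{\pi^2\sigma^2}{8\mu T}\le(1-4\varepsilon)\frac{\pi^2\sigma^2}{8\mu T}.$$
This is the claimed bound, because $\varepsilon=\Theta((R^2/\kappa)^{1/3})$.

Rounding the batch sizes costs at most $4\sqrt\kappa S+18\sqrt{\kappa/\varepsilon}+RK$ extra gradients. We have $1/\varepsilon=O(\kappa^{1/3})$ and $RK=O(\kappa^{2/3})$, so the hypothesis on $T$ makes this at most $\varepsilon T$. There are $R-1$ averagings and one final round. ∎

## C Proofs of the Lower Bounds

The auxiliary notation in this appendix is independent of that in Appendices A and B. We take $x_0=0$. We may assume $\kappa\ge400$, since otherwise both bounds are trivial for large $C$.

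### C.1 The Hard Instance

Fix integers $n\ge13$ and $W\ge1$, and a number $q\in(0,1/n]$. Set
$$m=nW,\quad\omega=n^{-1/3},\quad j_0=\lceil\omega m\rceil,\quad\beta=\frac{40}\kappa,\quad\gamma=\frac{12\beta}{W^2},\quad\eta=\frac\beta{2W}.$$
Let $\delta=\pi/(2(m+j_0))$ and $\theta_j=(j+j_0)\delta$. Define
$$z_j=\frac{\sin\delta}{\sin\theta_j}\quad(1\le j\le m),\qquad b_j=1-\frac{z_{j+1}}{z_j}\quad(1\le j<m),\qquad b_m=0.$$
On $(0,\pi/2]$, the function $\sin t/t$ is decreasing and at least $2/\pi$. Also $j_0\ge W/\omega^2\ge5W$. Hence
$$0\le b_j\le\frac1{j+j_0+1},\qquad0<z_j\le\frac\pi{2(j+j_0)},\qquad W\|b\|^2\le\frac W{j_0}\le\omega^2,\qquad\|z\|\le1.\tag{5}$$

Split $\mathbb R^{mD}$ into $m$ orthogonal blocks of dimension $D$. Draw $u_j$ uniformly from the unit sphere of block $j$, independently over $j$. For a point $x$, write $t_j=\langle u_j,x\rangle$ and $\psi(x)=\sqrt{1+\|x\|^2}$. Define
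$$a_0(x)=3\psi(x)-6,\qquad a_s(x)=t_s+\sum_{j<s}b_jt_j-\gamma s\quad(1\le s\le m),$$
$$F(x)=\frac12\|x\|^2+\max_p\Big\{\sum_{s=0}^mp_sa_s(x)-\frac\beta2\|p\|^2\Big\},$$
where $p$ ranges over the probability simplex.

The maximizer $p(x)$ is the projection of $a(x)/\beta$ onto the simplex. Thus $p_s=(a_s-\vartheta)_+/\beta$ for some threshold $\vartheta$, and
$$\nabla F(x)=x+3p_0\nabla\psi(x)+\sum_{j=1}^mv_ju_j,\qquad v_j=p_j+b_j\sum_{s>j}p_s.$$
If $\|x\|\ge7$, then $a_0\ge2\|x\|+1\ge a_s+\beta$ for every $s\ge1$. In that case $p_0=1$, $v=0$ and $F(x)\ge0$.

**The oracle.** The oracle selects at most one index. It selects $j$ with probability
$$\pi_j=\frac{q\,(p_j+\omega/W)}{1+\omega}.$$
These probabilities sum to at most $qn\le1$. The answer is $x+3p_0\nabla\psi(x)$, plus $(v_j/\pi_j)u_j$ if $j$ was selected.

This oracle is unbiased. By Cauchy–Schwarz and (5), its variance is at most
$$\sum_j\frac{(p_j+b_j)^2}{\pi_j}\le\frac{1+\omega}q\sum_j\Big(p_j+\frac{Wb_j^2}\omega\Big)\le\frac{(1+\omega)^2}q.\tag{6}$$

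### C.2 Some Basic Lemmas

**Lemma 2.** *The function $F$ is $1$-strongly convex and $\kappa$-smooth, and $F(0)-\min F\le13$.*

*Proof.* A maximum of convex functions is convex, which gives strong convexity.

Let $J(x)$ be the Jacobian of $a(x)$, and let $y\in\mathbb R^{m+1}$ satisfy $\sum_sy_s=0$. Then
$$J(x)^\top y=3y_0\nabla\psi(x)+\sum_{j=1}^m\Big(y_j-b_j\sum_{s=0}^jy_s\Big)u_j.$$
Hardy's inequality states that $\sum_j\big(\frac1{j+1}\sum_{s=0}^j|y_s|\big)^2\le4\|y\|^2$. With (5), it gives $\|J(x)^\top y\|\le6\|y\|$.

Projection onto the simplex is nonexpansive, and it is unchanged by adding a constant to all coordinates. Hence $\|p(x)-p(x')\|\le6\|x-x'\|/\beta$. Now $\nabla F(x)=x+J(x)^\top p(x)$, and $\nabla\psi$ is $1$-Lipschitz. So $\nabla F$ has Lipschitz constant at most $1+3+36/\beta\le\kappa$.

Finally, $F(0)\le0$ and $F(x)\ge\frac12\|x\|^2+t_1-\gamma-\beta/2\ge-13$. ∎

**Lemma 3.** *Suppose that $\|x\|\ge7$, or that $|t_j|\le\eta$ for at least $W$ indices $j$. Then*
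$$F(x)-\min F\ge\frac{\pi^2}{8m}\Big(1-C\omega-\frac{Cn^2}\kappa\Big).$$

*Proof.* In the second case, take $p$ uniform on $W$ such indices, and put $P_j=\sum_{s>j}p_s\in[0,1]$. Then
$$F(x)\ge\frac12\|t\|^2+\sum_jb_jP_jt_j-\eta-\gamma m-\frac\beta{2W}\ge-\frac12\|b\|^2-\frac{13\beta n^2}m.$$
The final bound also holds in the first case, where $F(x)\ge0$.

Next consider $x^\circ=-\sum_jz_ju_j$. Since $b_jz_j=z_j-z_{j+1}$ for $j<m$, we have $a_s(x^\circ)=-z_1-\gamma s$ for $s\ge1$. Also $a_0(x^\circ)\le3\sqrt2-6\le-z_1$. Therefore $\min F\le\frac12\|z\|^2-z_1$.

It remains to bound
$$G:=z_1-\frac12\|z\|^2-\frac12\|b\|^2=z_m-\frac12z_m^2-\frac12\sum_{j<m}(z_j-b_j)^2.$$
The equality uses $\sum_{j<m}b_jz_j=z_1-z_m$. Expanding $\sin\theta_j=\sin(\theta_{j+1}-\delta)$ gives
$$z_{j+1}-b_j=\sin\delta\,\big(\tan(\theta_{j+1}/2)-\tan(\delta/2)\big).$$
Consequently,
$$0\le z_j-b_j\le\delta\tan(\theta_{j+1}/2)+b_jz_j.$$
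The function $\tan^2(\theta/2)$ increases from $0$ to $1$ on $[0,\pi/2]$, and its integral there is $2-\pi/2$. With (5), this yields
$$\sum_{j<m}(z_j-b_j)^2\le\delta\Big(2-\frac\pi2+\delta\Big)+2\delta z_1+j_0^{-3}.$$
Since $z_m=\sin\delta$, we conclude that
$$G\ge\frac{\pi\delta}4-C\Big(\delta^2+\frac\delta{j_0}+j_0^{-3}\Big)\ge\frac{\pi^2}{8m}(1-C\omega).$$
The last step uses $\omega m\le j_0\le2\omega m$ and $m\ge\omega^{-3}$. ∎

**Lemma 4 (sliding window).** *Let $I\subseteq\{1,\dots,m\}$, and suppose $|t_j|\le\eta$ for all $j\in I$. If $s\in I$ has at least $W$ predecessors in $I$, then $p_s(x)=0$.*

*Proof.* Put $e_i=\sum_{j<i}b_jt_j-\gamma i-\vartheta$. Then $t_i+e_i\le\beta p_i$, with equality when $p_i>0$. Hence
$$e_{i+1}=e_i+b_it_i-\gamma\le(1-b_i)e_i+\beta b_ip_i-\gamma.$$
We have $b_i\le1/j_0$, and $\sum_{k=0}^{l-1}(1-1/j_0)^k\ge l/2$ for $l\le W$. Unrolling the recursion from any $s'<s$ therefore gives
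$$e_s\le(e_{s'})_++\frac\beta{j_0}-\frac\gamma2\min\{s-s',W\}.$$

Suppose $p_s>0$, so that $e_s>-\eta$. For $s'\in I$ we have $(e_{s'})_+\le\beta p_{s'}+\eta$, and so
$$\beta p_{s'}>\frac\gamma2\min\{s-s',W\}-\frac\beta{j_0}-2\eta.$$
Summing over $W$ predecessors of $s$ in $I$ gives
$$\beta>\frac{\gamma W^2}4-\beta-2\eta W=\beta,$$
a contradiction. ∎

Now run the algorithm with this oracle. An answer *discloses* $j$ if $j$ is selected and $v_j\ne0$. A client *knows* $j$ if $j$ was disclosed to any client in an earlier round, or to this client earlier in the current round. At the output, all disclosed indices are known.

**Lemma 5.** *For sufficiently large $D$, the following event has probability at least $1-\omega$. Every query or output $x$ with $\|x\|<7$ satisfies $|t_j|\le\eta$ for all $j$ unknown to its author.*

*Proof.* Fix a client $i$ and an index $j$. Generate the run round by round, and within each round generate the queries of client $i$ first. Stop at the first answer that discloses $j$. This produces every query that client $i$ makes without knowing $j$. It also produces the output if $j$ is never disclosed.

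Until it stops, this process depends on $u_j$ only through at most $n_0=NT+1$ adaptively chosen inner products. Orthonormalize the block-$j$ components of the points as they arrive. Given the past, the component of $u_j$ orthogonal to the previous directions is rotation invariant in their orthogonal complement. So its squared inner product with the next direction has mean at most $1/(D-n_0)$.

The projection of $u_j$ onto the span of all these directions thus has expected squared norm at most $n_0/(D-n_0)$. By Markov's inequality, its norm exceeds $\eta/7$ with probability at most $49n_0/(\eta^2(D-n_0))$. Take a union bound over the $Nm$ pairs $(i,j)$, and choose $D$ large. ∎

**Counting discoveries.** Call a query a *hit* if it selects one of the $W$ smallest indices unknown to its client. Given the directions $u_j$ and the past, a hit has probability at most $q$. Using auxiliary randomness, we declare some other queries to be hits as well, so that this conditional probability is exactly $q$.

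Let $Y_{i,\ell}$ count the hits of client $i$ in round $\ell$. Given the history before that round, these counts are independent $\mathrm{Bin}(k_\ell,q)$ variables. Put
$$Y_\ell=\max_iY_{i,\ell},\qquad Y=\sum_{\ell=1}^RY_\ell,\qquad p_*=\Pr\big[Y+R(W-1)>m-W\big].$$

**Lemma 6.** *There is an IID instance that satisfies Assumptions 1 and 2 and $f(0)-f^*\le\sigma^2/\mu$, on which*
$$\mathbb Ef(\hat x)-f^*\ge\frac{\pi^2\sigma^2q}{8\mu m}\Big(1-p_*-C\omega-\frac{Cn^2}\kappa\Big).\tag{7}$$

*Proof.* Set $\rho=\sigma\sqrt q/(\mu(1+\omega))$ and $f(x)=\mu\rho^2F(x/\rho)$, and scale the oracle accordingly. Lemma 2 and (6) give both assumptions. The initial gap is at most $13q\sigma^2/\mu\le\sigma^2/\mu$. An algorithm for $f$ is, after rescaling, an algorithm for $F$, and we analyze the latter.

Work on the event of Lemma 5. We claim that every index newly disclosed to a client is among its $W$ smallest unknown indices. We argue by induction over the queries.

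Let $I$ be the client's current set of unknown indices. By the induction hypothesis, each known index has fewer than $W$ predecessors in $I$. Indeed, this held when the index was disclosed, and local discoveries and exchanges only shrink unknown sets.

Now let $j\in I$ have at least $W$ predecessors in $I$. Then every $s\ge j$ lies in $I$. If $\|x\|<7$, Lemma 4 gives $p_s=0$ for all $s\ge j$, so $v_j=0$. If $\|x\|\ge7$, then $v=0$. In both cases $j$ is not disclosed, which proves the claim.

By the claim, the discoveries of client $i$ in round $\ell$ lie among the first $Y_{i,\ell}+W-1$ indices that were unknown when the round began. All clients together therefore discover at most $Y_\ell+W-1$ indices in that round.

So, with probability at least $1-p_*-\omega$, at least $W$ indices remain unknown and Lemma 3 applies to the output. Multiply the resulting bound by $\mu\rho^2$. The expectation includes the random directions, so some fixed choice of them satisfies (7). ∎

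### C.3 Proof of Theorem 4(a)

Take $W=1$, so that $m=n$ and $p_*=\Pr[Y\ge m]$. We will choose $n\le2\sqrt\kappa$ below. Define $q$ by
$$\Lambda:=NTq=(1+\chi)(1-\omega)m,\qquad\chi=\frac1{25}\min\Big\{1,\frac mR\Big\}.$$
Then $m/2\le\Lambda\le2m$, and the hypothesis on $T$ ensures $q\le1/n$.

**Duplicated hits.** Condition on the history before round $\ell$, and write $\mathbb E_\ell$ for the conditional expectation. Let $\lambda_\ell=Nk_\ell q$, and assume $\lambda_\ell>0$, since empty rounds contribute nothing.

Split the clients into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Their hit counts $X_1,X_2$ are independent binomial variables. The means satisfy $\mu_1+\mu_2=\lambda_\ell$ and $\mu_1\mu_2\ge2\lambda_\ell^2/9$. By Cauchy–Schwarz and $\mathbb E_\ell X_i^2\le\mu_i+\mu_i^2$, with $0/0=0$,
$$\mathbb E_\ell\min\{X_1,X_2\}\ge\mathbb E_\ell\frac{X_1X_2}{X_1+X_2}\ge\frac{(\mathbb E_\ell X_1X_2)^2}{\mathbb E_\ell[X_1X_2(X_1+X_2)]}\ge\frac{\mu_1\mu_2}{2+\lambda_\ell}.$$
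Since $Y_\ell\le X_1+X_2-\min\{X_1,X_2\}$, another use of Cauchy–Schwarz gives
$$\sum_\ell\mathbb E_\ell Y_\ell\le\Lambda-\frac29\sum_\ell\frac{\lambda_\ell^2}{2+\lambda_\ell}\le\Lambda-\frac29\cdot\frac{\Lambda^2}{2R+\Lambda}\le(1-\chi)\Lambda\le(1-\omega)m.$$

**Fluctuations.** The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its expected squared changes when one variable is resampled. Changing one hit indicator changes $Y_\ell$ by at most one. So the conditional variance of $Y_\ell$ is at most $\lambda_\ell$.

The martingale $\sum_\ell(Y_\ell-\mathbb E_\ell Y_\ell)$ therefore has variance at most $\Lambda$. Chebyshev's inequality gives $p_*\le\Lambda/(\omega m)^2\le2\omega$. By (7), for a universal constant $C_1\ge1$,
$$\mathbb Ef(\hat x)-f^*\ge\Big(1+\chi-C_1\omega-\frac{C_1n^2}\kappa\Big)\frac{\pi^2\sigma^2}{8\mu NT}.$$

**Choice of $n$.** Let $H=\min\{\sqrt\kappa,\kappa/R\}$, $c_0=1/(200C_1)$ and $n=\lceil\max\{\kappa^{3/7},c_0H\}\rceil$. Then $13\le n\le2\sqrt\kappa$, and
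$$\omega\le\kappa^{-1/7},\qquad\frac{n^2}\kappa\le4\kappa^{-1/7}+\frac{4c_0^2H^2}\kappa,\qquad\chi\ge\frac{c_0H^2}{25\kappa}.$$
The factor in parentheses is thus at least $1+c_0H^2/(50\kappa)-5C_1\kappa^{-1/7}$. Since $H^2/\kappa=\min\{1,\kappa/R^2\}$, part (a) follows. ∎

### C.4 Proof of Theorem 4(b)

We may assume $R\le\sqrt\kappa$. Choose
$$n=\big\lceil\max\{\kappa^{3/7},(\kappa R)^{1/3}\}\big\rceil,\qquad W=\lceil n\ln(\mathrm eN)\rceil,\qquad Tq=\Big(1-\omega-\frac{3R}n\Big)m.$$
Then $13\le n\le2\sqrt\kappa$, and
$$\omega+\frac Rn+\frac{n^2}\kappa\le C\Big(\frac{R^2}\kappa\Big)^{1/3}+C\kappa^{-1/7}.\tag{8}$$
If $q\le0$, then (8) shows that the claimed bound is trivial for large $C$. Otherwise $qn\le n^2W/T\le1$, so the instance is well defined.

Bounding the maximum of the exponentials by their sum gives
$$\mathbb E_\ell\exp(\omega Y_\ell)\le N\exp\big(k_\ell q(\mathrm e^\omega-1)\big)\le N\exp\big(k_\ell q\,\omega(1+\omega)\big).$$
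So the products of the factors $N^{-1}\exp(\omega Y_\ell-k_\ell q\,\omega(1+\omega))$ form a supermartingale. Since $\sum_\ell k_\ell=T$, Markov's inequality shows that, with probability at least $1-\omega$,
$$Y\le(1+\omega)Tq+\frac{R\ln N+\ln(1/\omega)}\omega\le(1+\omega)Tq+RW.$$
On this event,
$$Y+R(W-1)+W\le(1+\omega)Tq+3RW\le m.$$
Thus $p_*\le\omega$. Substituting $q$ into (7) and using (8) proves part (b). ∎

### C.5 Proof of Corollary 1

(1) If $R\ge\kappa^{2/7}$, then $\kappa^{-1/7}\le(R^2/\kappa)^{1/3}$. Theorems 3 and 4(b) give $1-1/\mathcal S=\Theta((R^2/\kappa)^{1/3})$. This quantity is at most $1/2$ when $R\le c\sqrt\kappa$, and the claim follows.

(2) Apply Theorem 2 with $\varepsilon=C'\kappa/R^2$, where $C'$ is a large universal constant. For $R\ge C\sqrt\kappa\ln N$ it uses at most $R$ rounds, so $N/\mathcal S-1=O(\kappa/R^2)$. For $R\le c\kappa^{4/7}$, the term $C\kappa^{-1/7}$ in Theorem 4(a) is at most half of the positive correction. Hence $N/\mathcal S-1=\Omega(\kappa/R^2)$.

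(3) If $R/\sqrt\kappa\to0$, then Theorem 4(b), together with Theorem 2 for one client, gives $\mathcal S\to1$. If $R/\sqrt\kappa\to\infty$, then Theorems 2 and 4(a) give $\mathcal S\to N$.

For the converses, note that $\mathcal S$ is nondecreasing in $R$. Along a subsequence on which $R/\sqrt\kappa$ is bounded away from zero, Theorem 3 keeps $\mathcal S$ away from $1$. Along a subsequence on which $R/\sqrt\kappa$ is bounded, Theorem 4(a) keeps $\mathcal S$ away from $N$. ∎
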